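# LIST SCHEDULING SUFFICES FOR ONLINE CLASS CONSTRAINT SCHEDULING WITH CLASS SIZE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online class constraint scheduling, jobs are assigned one by one to $m$ identical machines, each of which may serve at most $k$ classes, and the makespan is to be minimized. Suppose that the total size of each class is predicted, with overall error $\ell$. The main theorem of [Guyot, Lassota ICLR'25] states that a competitive ratio of $\ell/OPT+1+\alpha$ is achievable, where $\alpha$ is the ratio of an offline algorithm used as a subroutine.

We give a short, self-contained proof that needs neither the subroutine nor any graph structure. Each large class gets its own group of machines, on which we run list scheduling, and the classes left over are distributed by round robin. The resulting ratio is $\ell/OPT+2$, which is the case $\alpha=1$ of the theorem, and the running time is near-linear.

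## 1 INTRODUCTION

The list scheduling algorithm of Graham (1966) puts each arriving job on a least loaded machine, and an averaging argument shows that it is 2-competitive for the makespan. We study the same objective under class constraints. There are $m$ identical machines with $k$ *class slots* each, and $n$ jobs arrive one by one. Job $j$ has a processing time $p_j$ and a class $c_j$, and must be assigned irrevocably on arrival. A class occupies one slot on every machine that receives one of its jobs. We write $OPT$ for the optimal offline makespan and $p_{\max}\le OPT$ for the largest processing time. As one machine leaves no choice, we assume $m\ge2$.

Offline, the problem has a PTAS (Jansen et al., 2020). Online, no ratio below $m$ is possible without further information (Epstein et al., 2022). Guyot & Lassota (2025) showed that one predicted number per class is enough to remove the dependence on $m$.

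### PREDICTION MODEL

We use their *class size* predictions. The algorithm knows the correct number $C\le mk$ of classes, each of which contains at least one job. For every class $c$, it is given a prediction $q_c\ge0$ of the total processing time $P_c$ of that class. The error is $\ell=\sum_c|P_c-q_c|$. We split it as $\ell=\ell_{\rm over}+\ell_{\rm under}$, where

$$\ell_{\rm over}=\sum_c (q_c-P_c)^+,\qquad \ell_{\rm under}=\sum_c (P_c-q_c)^+,\qquad x^+=\max\{x,0\}.$$

For a set $X$ of classes, let $q(X)=\sum_{c\in X}q_c$. Let $Q$ be the sum of all predictions.

### OUR CONTRIBUTION

Theorem 11 of Guyot & Lassota (2025) gives the ratio $\ell/OPT+1+\alpha$ with preprocessing time $O(T+m^2k^2(m^2+k^2))$, after which each job takes time $O(m)$. Here, $\alpha$ and $T$ are the ratio and running time of an offline algorithm that schedules the predicted classes as splittable jobs.

In such an offline plan, one machine may hold parts of many split classes, and each part may overflow when the actual jobs arrive. Their proof therefore builds an auxiliary graph, cancels its cycles, shows that an associated hypergraph is Berge-acyclic, and roots this hypergraph to direct the overflows. To reach $\alpha=1+\epsilon$ in polynomial time, it calls an approximation scheme. To reach $\alpha=1$, it has to solve an NP-hard problem.

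We instead build a plan greedily, so that no two split classes ever share a machine. All of the steps above then disappear. The proof consists of counting class slots and of the averaging arguments for round robin and list scheduling, and it uses no outside result. We obtain

- an algorithm with makespan at most $2\cdot OPT+\ell$, preprocessing time $O(m+C\log C)$, and time $O(\log m)$ per job (see Theorem 4);
- the theorem of Guyot and Lassota for every $\alpha$ and $T$ (see Corollary 5);
- an offline 2-approximation in time $O(n\log n)$ (see Corollary 6).

### FURTHER RELATED WORK

Rounding along a sparse support graph goes back to Lenstra et al. (1990). Jansen et al. (2019), building on Correa et al. (2015), apply it to classes with setup times. Their extreme point arguments offer an alternative to explicit cycle removal. Under class constraints, however, one would still need an offline algorithm to choose the slots and a graph argument to direct the overflows.

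The closest algorithm to ours is the offline $7/3$-approximation of Jansen et al. (2020), which runs in time $O(n^2\log^2n)$. It cuts the classes above a threshold into parts and then applies round robin. We take from it the use of a threshold and the round robin estimate (their Lemma 3), which we reprove. Combining a large class with the smallest remaining ones is in the spirit of the window algorithms for data placement of Shachnai & Tamir (2001) and Golubchik et al. (2009). Lower bounds that combine the largest and smallest items are familiar from $k$-partitioning (see, e.g., Babel et al., 1998). The analysis inside a group is that of Graham (1966). What we add is an explicit threshold and a rule for sizing the groups under which these ingredients fit together.

### STRUCTURE OF THIS DOCUMENT

Section 2 presents the algorithm step by step, with one lemma for each step, and derives the theorem. Section 3 closes with two questions.

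## 2 CLASS SIZE PREDICTION VIA LIST SCHEDULING

Sort the classes by predicted size, breaking ties once and for all. The words *largest* and *smallest* refer to this order. To *pin* a class to a machine means to reserve a slot there and to send all jobs of the class to that machine.

**Grouped List Scheduling Algorithm**

1. Compute a threshold $L$ from the predictions.
2. Give each class with $q_c>L$ its own group of machines, and pin every other class.
3. Place each job of a pinned class on its machine, and each other job by list scheduling within the group of its class.

**First step** Let $s=mk-C$ be the number of spare slots. For each integer $t$ with $s+2\le t\le m$, let $W_t$ be the sum of the $t-s$ largest and the $(k-1)t$ smallest predictions. These two sets of classes are disjoint, as their cardinalities add up to $kt-s\le C$. Define

$$L=\max\Big(\Big\{\frac Qm\Big\}\cup\Big\{\frac{W_t}{t}\;:\;s+2\le t\le m\Big\}\Big).$$

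**Lemma 1.** *We have $L\le OPT+\ell_{\rm over}/2$.*

*Proof.* Fix $t$ and an optimal schedule, and let $B$ be the set of the $t-s$ largest classes. Each of the other $mk-t$ classes occupies a slot, so $B$ occupies at most $t$ slots. We can thus choose $t$ machines that hold all jobs of $B$.

Let $X\supseteq B$ be the set of classes scheduled entirely on these machines. At most $k(m-t)$ classes appear on the other machines, so

$$|X|\ge C-k(m-t)=|B|+(k-1)t .$$

Hence $W_t\le q(X)\le t\cdot OPT+\ell_{\rm over}$. Also, $Q\le m\cdot OPT+\ell_{\rm over}$. The claim follows because $t,m\ge2$. $\square$

**Second step** Call a class *large* if $q_c>L$, and *tiny* if $q_c\le L/k$. For each large class $c$ in turn, we build a group of machines, starting from the empty group. Its *weight* is $q_c$ plus the predicted sizes of the classes pinned to its machines.

> Add an unused machine to the group and reserve one of its slots for $c$. Pin to it the $k-1$ smallest unpinned tiny classes, or all of them if fewer remain. If the group now has $g$ machines and weight at most $(g+1)L$, it is complete. Otherwise, repeat.

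When all groups are complete, let $r$ be the number of machines in them, and let $R$ be the set of classes that are neither large nor pinned. Pin the classes of $R$ to the other $m-r$ machines by round robin, that is, cyclically from largest to smallest.

**Lemma 2.** *The second step never runs out of machines. On each machine, it reserves at most $k$ slots and pins classes of total predicted size at most $2L$.*

*Proof.* A group asks for its $g$-th machine only when its weight already exceeds $gL$. For $g=1$ this holds because its class is large, and for $g>1$ because the group was not complete. All weights together are at most $Q\le mL$, so fewer than $m$ machines are ever requested. Thus $r<m$, and

$$Q-q(R)>rL\quad\text{if } r>0. \tag{1}$$

Whether or not $r>0$, this gives

$$q(R)\le (m-r)L. \tag{2}$$

A machine in a group has one slot for a large class and at most $k-1$ tiny classes, so it satisfies both bounds of the lemma. It remains to consider the round robin machines.

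For the slots, we show that $|R|\le k(m-r)$. This is clear if there is no large class. So let there be $b\ge1$ large classes, which implies $r>0$ and $L>0$.

- If $R$ has no tiny class, then $|R|\cdot L/k\le q(R)$, and (2) gives the claim.
- Otherwise, the tiny classes never ran out. The groups then hold exactly the $b$ largest and the $(k-1)r$ smallest classes, so
$$|R|=C-b-(k-1)r=k(m-r)+(r-s-b).$$
If $r-s>b$, then $s+2\le r\le m$ and $Q-q(R)\le W_r\le rL$, contradicting (1). Hence $r-s-b\le0$, as required.

For the predicted size, the first class on a round robin machine contributes at most $L$. Each later class is no larger than the average of the $m-r$ classes of the preceding round. The later classes therefore contribute at most $q(R)/(m-r)$ in total, which is at most $L$ by (2). $\square$

**Third step** Consider the group of a large class $c$. The *estimated load* of one of its machines is the total predicted size of the classes pinned to it, plus the processing times of the jobs of class $c$ it has received so far. An arriving job of class $c$ goes to a machine of the group with the smallest estimated load. A job of a pinned class goes to its machine and changes no estimate.

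Only reserved slots are used, so the schedule is feasible however wrong the predictions are.

**Lemma 3.** *Every machine ends with load at most $L+\max\{L,p_{\max}\}+\ell_{\rm under}$.*

*Proof.* A machine that receives only jobs of pinned classes has load at most $2L+\ell_{\rm under}$ by Lemma 2.

Any other machine $i$ belongs to the group of a large class $c$. Let this group have $g$ machines, and let $j$ be the last job of class $c$ placed on $i$. The weight of the group is at most $(g+1)L$, and the jobs of class $c$ before $j$ have total size at most $P_c-p_j$. Just before $j$ arrives, the estimated loads in the group thus sum to at most $(g+1)L+(P_c-q_c)-p_j$. Machine $i$ has the smallest of them, so its final estimated load is at most

$$\frac{(g+1)L+(P_c-q_c)-p_j}{g}+p_j
= L+\frac{L+(g-1)p_j}{g}+\frac{P_c-q_c}{g}
\le L+\max\{L,p_{\max}\}+(P_c-q_c)^+ .$$

To pass to the actual load, we add at most $(P_d-q_d)^+$ for each class $d$ pinned to $i$. These classes differ from $c$, so all error terms together are at most $\ell_{\rm under}$. $\square$

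For the running time, we count arithmetic operations and comparisons. Sorting takes time $O(C\log C)$. Prefix sums then give all $W_t$, and hence $L$, in time $O(m+C)$. The second step handles each machine and each class once. Keeping the estimated loads of each group in a heap takes time $O(m)$ to set up and $O(\log m)$ per job.

Combining the three steps gives our result.

**Theorem 4.** *For online class constraint scheduling on $m$ identical machines with class size predictions of error $\ell$, the Grouped List Scheduling Algorithm has competitive ratio at most $\ell/OPT+2$. It takes time $O(m+C\log C)$ for preprocessing and $O(\log m)$ per job.*

*Proof.* The schedule is feasible by Lemma 2. By Lemma 1 and $p_{\max}\le OPT$, both $L$ and $p_{\max}$ are at most $OPT+\ell_{\rm over}/2$. Lemma 3 therefore bounds the makespan by

$$2\,(OPT+\ell_{\rm over}/2)+\ell_{\rm under}=2\cdot OPT+\ell. \qquad\square$$

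Since $\alpha\ge1$ and $C\le mk$, we recover Theorem 11 of Guyot & Lassota (2025).

**Corollary 5.** *For every offline algorithm with ratio $\alpha$ and running time $T$, there is an online algorithm with class size predictions that has competitive ratio at most $\ell/OPT+1+\alpha$, preprocessing time $O(T+m^2k^2(m^2+k^2))$, and time $O(m)$ per job.*

Offline, we can take $q_c=P_c$. We may also assume $m\le n$, as otherwise each job gets its own machine.

**Corollary 6.** *Offline non-preemptive class constraint scheduling has a 2-approximation running in time $O(n\log n)$.*

**Remark.** Avoiding the offline subroutine also matters for the error term. For $\alpha>1$, following an arbitrary $\alpha$-approximate plan for the *predicted* instance need not give the bound of Corollary 5.

To see this, fix $\alpha>1$, let $k$ be large, and take $m=k+1$ and $mk$ classes with one job each. Of these, $k$ have size $\alpha$ and the others have size $1/k^2$. All predictions are correct, except that one class of size $1/k^2$ is predicted to have size $k$. As there is no spare slot, no class can be split, and the predicted optimum is at least $k$. A plan that puts all classes of size $\alpha$ on one machine is therefore $\alpha$-approximate, and following it gives makespan $\alpha k$. However, $OPT\le\alpha+1$ and $\ell<k$, so $(1+\alpha)OPT+\ell<(1+\alpha)^2+k<\alpha k$.

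## 3 CONCLUSION AND FUTURE WORK

Class size predictions can be used without solving an offline scheduling problem. The proof rests on a slack of one machine. A group of $g$ machines is formed only for a weight above $gL$, which is why machines and slots suffice. List scheduling can absorb a weight of up to $(g+1)L$ on these machines, which is why the ratio for correct predictions is 2.

We do not know whether a constant below 2 is achievable with correct class size predictions. It would also be interesting to see whether a threshold of the same kind exists when machines differ in speed or in their number of slots.
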